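# Universally Optimal LLM Inference Scheduling under Prediction Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scheduling Large Language Model (LLM) requests under a KV cache limit when output lengths are only predicted and cancelled requests restart from scratch. Chen, Ye and Zhou (2025) sought the best policy for this problem at large memory, and its competitive ratio as a function of prediction accuracy. We determine both for backlogged systems.

We give a polynomial-time algorithm that knows nothing about the lengths or the quality of the predictor. With large enough memory, it is within a factor $1+O(1/\log\Lambda)$ of the best policy designed for the workload at hand, where $\Lambda$ is the ratio of that policy's latency to pure decoding time. The bound is uniform over all length ranges, and no algorithm achieves a better rate.

The same algorithm attains the optimal asymptotic competitive ratio for every system of prediction intervals. For one interval, this ratio is the value of a concave program. If $\mu$ is the ratio of the largest to the smallest possible memory-time usage, it equals $(1+\sqrt\mu)/2$ exactly when $\mu\le(3+\sqrt5)/2$, and it is $2.728\ldots-\Theta(1/\log^2\mu)$ for large $\mu$. In contrast, policies that cancel only on overflow have polynomial ratio.

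## 1. Introduction

An LLM server decodes many requests together, and each request's key-value (KV) cache grows with every token. Output lengths therefore determine both which requests should go first and how many fit in memory. Since a length is revealed only when the request ends, schedulers rely on predictions.

Building on Jaillet et al. (2025), Chen et al. (2025) modeled a prediction as an interval $[\ell,u]$ with accuracy $\alpha=\ell/u$. Their algorithm $\mathcal A_{\min}$ admits requests optimistically and cancels some when memory overflows. They stated that it is optimal as the memory $M$ grows, with ratio $O(\log\alpha^{-1})$, and stressed that it needs no upper bound on lengths.

Bao (2026) has since reported a counterexample to the optimality claim and proved a lower bound of 2 for general lengths. Feng et al. (2026a) proved an upper bound of 32 at large memory. This leaves the original questions open. Is there an optimal policy, can it do without reliable predictions, and what is a prediction of a given accuracy worth?

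### 1.1 Main Contribution

**A Universally Optimal Algorithm.** In Section 4, we compare against $\mathrm{BEST}$, the least expected latency of a policy that knows the length distribution behind each prediction. For each integer $H\ge2$, our algorithm $\mathcal A_H$ has expected latency at most
$$\bigl(1+O(1/\log H)\bigr)\,\mathrm{BEST}+O(H^2)\,\mathbb E\sum_i o_i ,$$
where $o_i$ are the output lengths. The constants are absolute, and the bound holds for any number of requests (Theorem 2).

**A Matching Lower Bound.** This trade-off cannot be improved beyond the constant and the exponent of $H$ (Theorem 3). The reason is that the right point to cancel a short attempt can depend on lengths that no request has yet had time to reach.

**The Optimal Competitive Ratio.** In Section 5, we determine the optimal asymptotic ratio for any prediction intervals, overlapping or not (Theorem 4). It is always below $2.729$. We evaluate it exactly for narrow intervals and find its limit and rate of convergence for wide ones (Theorems 5 and 6).

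**Cancellation on Overflow Is Not Enough.** In Section 3, we show that every overflow-driven policy, including $\mathcal A_{\min}$, has ratio $\Omega(\alpha^{-1/2})$ (Theorem 1).

Our guarantees assume equal prompt sizes and large memory, as Chen et al. do. Our competitive ratios are also asymptotic in the number of requests, as in their derivation. The larger constants of Feng et al. (2026a,b) do not need this last assumption.

### 1.2 Other Related Work

**Optimization in LLM Inference.** Feng et al. (2026a) obtain ratio 61.92 for every memory size, and Feng et al. (2026b) obtain a constant ratio for unequal prompts. We use their memory-time area bound and their idea of staggering start times. Bao (2026) gives an asymptotically optimal scheduler for known lengths.

**Non-Clairvoyant Scheduling.** On one machine with free preemption, round robin has the optimal ratio 2 (Motwani et al. 1994), and an index policy is optimal for known distributions (Sevcik 1974). With restarts, Jäger et al. (2025) obtain 3.032 through randomly offset geometric cutoffs and a spectral analysis; see also Jäger et al. (2026). Both ideas enter Theorem 6. Luby et al. (1993) compare known and unknown distributions when each restart redraws the running time.

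**Learning while Scheduling.** Im et al. (2021) sample jobs to test their predictions. Closest in spirit is Rozhoň (2026) on scheduling with testing. He finds the optimal leading cost on each bounded input, and then maximizes over inputs. Our decomposition across length scales adapts the shifting technique of Hochbaum and Maass (1985). The independence argument in Proposition 2 is of the kind used by Möhring et al. (1999).

## 2. Problem Settings

One worker has a cache of $M$ tokens. There are $n$ requests at time 0, each with prompt size $s\ge0$. Request $i$ has an integer output length $o_i\in[1,u]$.

**Predictions.** The scheduler sees a *label* $c_i\in[K]$ for each request, which can be any output of a predictor. In the *interval model*, label $c$ guarantees that $o_i\in[\ell_c,u_c]$. Beyond this, the scheduler learns only whether each generated token is the last.

**Batch Processing, Memory Constraint, and Cancellation.** In each step, the scheduler may cancel active requests, start waiting requests, and advance any other active requests by one token. A request generates its first token in the step in which it starts. A request with $j$ tokens at the end of a step occupies $s+j$ memory in that step, even if it is paused. Total usage may not exceed $M$. A cancelled request loses its tokens and keeps its length. We call each run of a request an *attempt*.

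**Evaluation Metrics.** Let $L_i$ be the step in which request $i$ finishes, and let $\mathrm{TEL}=\sum_iL_i$. Lengths are chosen independently of the policy's random bits. The *area* of length $k$ is
$$a(k)=\sum_{j=1}^k(s+j).$$
Note that $a(k)/k$ is nondecreasing, $a(k)/k^2$ is nonincreasing, and $k(s+k)/2\le a(k)\le k(s+k)$. We write $\|\cdot\|$ for the $L^2$ norm. Constants are absolute unless stated otherwise.

## 3. Benchmark Algorithms

### 3.1 Hindsight and Informed Benchmarks

Let $\mathrm{OPT}(\mathbf o)$ be the least latency when all lengths are known. Put $S_{\mathbf o}(x)=\#\{i:a(o_i)>x\}$, so that $\|S_{\mathbf o}\|^2=\sum_{i,j}\min\{a(o_i),a(o_j)\}$. Then
$$\frac{\|S_{\mathbf o}\|^2}{2M}\le \mathrm{OPT}(\mathbf o)\le\frac{\|S_{\mathbf o}\|^2}{2(M-a(u))}+O(nu^2),\tag{1}$$
where the right inequality assumes $M>a(u)$. The left one holds because $ML_i$ is at least the total area of the requests finished by step $L_i$. For the right one, serve lengths in increasing order, start $\lfloor M/a(k)\rfloor$ requests of length $k$ per step, and empty the cache between lengths.

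**Definition 1 (Competitive Ratio).** Fix $s$ and the intervals. Then
$$\mathrm{CR}(\pi)=\limsup_{M\to\infty}\ \limsup_{n\to\infty}\ \max\frac{\mathbb E[\mathrm{TEL}(\mathbf o;\pi)]}{\mathrm{OPT}(\mathbf o)},$$
where the maximum is over all labels and all lengths consistent with them.

**Definition 2 (Informed Benchmark).** A *workload* $\mathcal D$ consists of labels $c_1,\dots,c_n$ and laws $D_1,\dots,D_K$ on $[u]$. The lengths $o_i\sim D_{c_i}$ are independent. Let $\mathrm{BEST}(\mathcal D)$ be the infimum of $\mathbb E[\mathrm{TEL}]$ over all policies, which may depend on $\mathcal D$. The *congestion* of $\mathcal D$ is $\mathrm{BEST}(\mathcal D)/\mathbb E\sum_io_i$.

### 3.2 Overflow-Driven Algorithms

A policy is *overflow-driven* if it never pauses, cancels only when the already active requests would exceed $M$, and stops cancelling as soon as they fit. Its admission rule and cancellation order are arbitrary. The algorithm $\mathcal A_{\min}$ is of this type.

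**Theorem 1.** *For $s=0$ and the single interval $[1,u]$, every overflow-driven policy has $\mathrm{CR}=\Omega(\sqrt u)$.*

The proof is in Appendix A. It also applies against the hindsight shortest-first benchmark of Chen et al., so their logarithmic bound does not hold. A good policy must cancel by design.

## 4. A Universally Optimal Scheduling Algorithm

We plan cancellations in a relaxation in which requests form a fluid and area is supplied at unit rate.

**The Serial Relaxation.** Fix a maximum length $k$. A *population* $P$ gives each label $c$ a finite measure on areas in $(0,a(k)]$. Let $S_c(x)$ be its mass above $x$, and let $S=\sum_cS_c$.

An *edge* is a triple $e=(c,x,y)$ with $x<y$ in $\{0,a(1),\dots,a(k)\}$. It represents restarting the label-$c$ requests known to exceed area $x$ and cancelling them at the *cap* $y$. Its completed mass, work, and ratio are
$$q_e=S_c(x)-S_c(y),\qquad w_e=xS_c(x)+\int_x^yS_c,\qquad r_e=w_e/q_e,\tag{2}$$
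with $r_e=\infty$ if $q_e=0$.

A *plan* is a path of edges from $0$ to $a(k)$, with nondecreasing priority *stamps* in $(-\infty,\infty]$. A *rule* $\nu$ gives each label a distribution over plans. Let $\mathsf q(B)$ and $\mathsf w(B)$ be the expected totals of $q_e$ and $w_e$ over edges with stamp in $B$, summed over labels. Executing edges in stamp order gives total latency and total work
$$Q_\nu(P)=\int\frac{\mathsf w\{\theta'<\theta\}+\mathsf w\{\theta'\le\theta\}}2\,\mathsf q(d\theta),\qquad W_\nu(P)=\int \mathsf w(d\theta).$$
If a further mass $\beta$ waits until the end, the optimal cost is
$$V_\beta(P)=\inf_\nu\{Q_\nu(P)+\beta W_\nu(P)\}.$$
We write $V=V_0$. Increasing $k$ does not change these values. We use two observations.

- *Observation 1.* The mass unfinished at a stamp is a nonnegative combination of values of the $S_c$, and so is each $w_e$. Since $Q_\nu$ integrates unfinished mass against work, it is a quadratic form in these values with nonnegative coefficients. In particular, $V_\beta$ is monotone in each $S_c$.
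- *Observation 2.* We have $Q_\nu(P)=\iint D(z,z')\,P(dz)P(dz')$. Here $z,z'$ are label–area pairs with independent plans, and $D(z,z')$ is the expected work on $z'$ stamped before $z$ finishes, with ties counted half.

Let $f$ be a unit flow from $0$ to $a(k)$ for each label, and put $N_f(r)=\sum_ef_eq_e\mathbf 1\{r_e>r\}$ for $r\ge 0$.

**Lemma 1.** *The value $V_\beta(P)$ is given by the convex quadratic program*
$$V_\beta(P)=\min_f\Big\{\tfrac12\|N_f\|^2+\beta\sum_ef_ew_e\Big\}.$$
*Some minimizer is a mixture of paths along which $r_e$ strictly increases.*

*Proof.* Given a rule, let $f_e$ be the probability that it uses $e$. Comparing the two orders of each pair of edges, as in Smith (1956), gives
$$Q_\nu\ge\tfrac12\sum_{e,e'}f_ef_{e'}\min\{w_eq_{e'},w_{e'}q_e\}=\tfrac12\|N_f\|^2 .$$
If ratios increase along every path, the stamps $r_e$ attain equality. So it suffices to prove the last claim.

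Suppose a path has consecutive edges $e=(c,x,y)$ and $e'=(c,y,z)$ with $r_e\ge r_{e'}$. The edge $(c,x,z)$ has mass $q_e+q_{e'}$ and work
$$w_e+w_{e'}-yS_c(y)\le w_{e'}+yq_e.$$
Since $r_{e'}\ge y$, its ratio is at most $r_{e'}$. Replacing $e,e'$ by this edge therefore increases neither the work nor any value of $N_f$. Repeat until the ratios strictly increase. ∎

**The Algorithm.** Learning about a length takes as long as generating it, so we work in stages. Draw $U$ uniformly from $[0,1)$, and let
$$A_j=H^{j+U},\qquad k_j=\max\{k\ge0:a(k)\le A_j\},\qquad h_j=k_{j-1}+1 .$$
Thus $k_{-1}=0$. The *stages* are the indices $j\ge0$ with $k_j>k_{j-1}$. Stage $j$ receives the requests with $o_i\ge h_j$ and finishes those with $o_i\le k_j$.

> **Algorithm 1: $\mathcal A_H$.** While requests remain, run the next stage $j$. Let $n'$ be the number remaining, and put $k=k_j$, $A=a(k)$, $m=\lfloor M/(s+k)\rfloor$, and $\eta=1/(KH^4)$.
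>
> 1. **Sample.** Draw $m$ remaining requests uniformly with replacement, and run them together for $k$ steps. For $x<A$, let $\hat S_c(x)/n'$ be $\eta$ plus the fraction of draws with label $c$ and area above $x$. This defines a population $\hat P$. Let $\hat\beta/n'$ be $\eta$ plus the fraction of draws longer than $k$.
> 2. **Plan.** Compute the minimizer $f$ of Lemma 1 for $\hat P,\hat\beta$. Lay the edges consecutively on the half-line by increasing ratio, giving $e$ an interval of length $f_ew_e$. Each request independently draws a path from the mixture, and a uniform *position* in the interval of each edge on that path.
> 3. **Run.** Cut the occupied line into segments of length $MHk$, and give each a window of $(H+2)k$ steps. An unfinished request with positions in a segment makes one attempt in its window, using the largest corresponding cap. It starts at a uniformly random one of the first $(H+1)k$ steps. If a step would exceed $M$, cancel all attempts due to run in it and set those requests aside.
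> 4. **Clean up.** Run the requests set aside for $k$ steps, $m$ at a time.

The algorithm uses neither lower nor upper bounds on lengths. It runs in time polynomial in $n,M,K,H$.

**Theorem 2.** *There are constants $C_0,C$ with the following property. Let $H\ge2$ be an integer, and let $M\ge C_0K^2H^9(s+u)\ln(KHu)$. Then for every workload $\mathcal D$,*
$$\mathbb E[\mathrm{TEL}(\mathbf o;\mathcal A_H)]\le\Big(1+\frac C{\ln H}\Big)\mathrm{BEST}(\mathcal D)+CH^2\,\mathbb E\sum_io_i .$$
*The bound also holds for every fixed $\mathbf o$, with $D_c$ the empirical law of the lengths that have label $c$.*

For $\Lambda\ge2$, the choice $H=\lceil\Lambda^{1/4}\rceil$ gives a factor $1+O(1/\log\Lambda)$ on all workloads with congestion at least $\Lambda$.

### 4.1 Proof of Theorem 2

Let $P_j$ be the population of truncated areas $a(\min\{o_i,k_j\})$ of the requests with $o_i\ge h_j$. Let $\beta_j=\#\{i:o_i>k_j\}$. Write $\bar P_j,\bar\beta_j$ for their means under $\mathcal D$. Sums over $j$ range over stages. We first record that
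$$a(k_j)\le Ha(h_j),\qquad k_j\le Hh_j,\qquad\sum_{j:\,h_j\le o}k_j\le5Ho\quad\text{for all }o.\tag{3}$$
The first inequality follows from $A_{j-1}<a(h_j)\le a(k_j)\le A_j$. The second follows because $a(k)/k$ is nondecreasing. For the third, stages $j<j'$ satisfy $(k_j/k_{j'})^2\le a(k_j)/a(k_{j'})\le H^{j+1-j'}$, and we sum a geometric series.

**Part 1: The algorithm attains the stage values.**

**Lemma 2.** *Let $A=a(k)$, and suppose all areas of $P$ lie in $[A/H,A]$. Some rule does at most $H^2A$ work on each request and has $Q_\nu+\beta W_\nu\le(1+1/H)V_\beta(P)$.*

*Proof.* Take an optimal rule and delete the caps below $A/H$, which finish nothing. Divide $(0,A]$ into $H^2$ equal cells. Raise each cap to the largest available cap in its cell, and keep only the first attempt in each cell. No request finishes at a later stamp. The work of each remaining attempt grows by a factor of at most $1+1/H$. ∎

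**Proposition 1.** *Under the memory condition, for fixed $\mathbf o$ and $U$,*
$$\mathbb E[\mathrm{TEL}(\mathbf o;\mathcal A_H)]\le\frac{1+O(1/H)}M\sum_jV_{\beta_j}(P_j)+O(H^2)\sum_io_i .$$
*For $\mathbf o$ drawn from $\mathcal D$, the same holds with $\bar P_j$, $\bar\beta_j$ and $\mathbb E\sum_i o_i$.*

*Proof.* Fix a nonempty stage and drop its index. By (3), we have $k\le Hu$ and $s+k\le H(s+u)$. Hence $m\ge\frac12C_0K^2H^8\ln(KHu)$. All areas lie in $[A/H,A]$, so all ratios are at least $A/H$, and Lemma 1 gives
$$n'^2A\le2H\,V_\beta(P).\tag{4}$$

*Duration.* In the computed flow, the last edge of each path has ratio at most $A$, and hence so do all its edges. The occupied line therefore has length at most $A\hat S(0)\le2n'A$. If $Z$ requests are set aside, cleanup takes at most $k+Zk/m\le k+4ZA/M$ steps. So the stage always lasts $O(n'A/M+Hk)$ steps.

*Estimation.* Call the sample good if
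$$S_c\le\hat S_c\le S_c+2\eta n'\ \text{ on }[0,A)\text{ for all }c,\qquad\beta\le\hat\beta\le\beta+2\eta n'.$$
By Hoeffding's inequality, this fails with probability at most $2(Kk+1)e^{-2m\eta^2}\le H^{-2}$. For a good sample, the tails of $\hat P$ are dominated by those of $P$ with an extra mass $2\eta n'$ at area $A$ for each label. Apply the rule of Lemma 2 for $P,\beta$ to this larger population. Observations 1 and 2 give
$$V_{\hat\beta}(\hat P)\le(1+1/H)V_\beta(P)+O(K\eta\,n'^2H^2A)\le(1+O(1/H))V_\beta(P),\tag{5}$$
where the last step uses (4).

*Overflow.* Fix a good sample. Consider the *nominal* run in which all $n'$ requests follow Step 3 and overflows are ignored. Actual memory usage never exceeds nominal usage.

The true work of each edge is at most its estimated work, and combining attempts within a window adds no work. So the expected work in a window is at most $MHk$. The random start times make the expected memory in any step at most $MH/(H+1)$.

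Different requests contribute independently, each at most $s+k$. Condition on the random choices of one request, which runs in at most $k^2$ steps. By Chernoff's bound, the others use more than $M-(s+k)$ in a given step with probability at most $e^{-m/(18H^2)}$. Hence
$$\mathbb EZ\le n'k^2e^{-m/(18H^2)}\le n'H^{-2}.$$

*Latency.* The window containing position $p$ ends within $(1+2/H)p/M+O(Hk)$ steps of the start of the stage. Under $\hat P$, the expected sum of finishing positions is $\frac12\|N_f\|^2$. Under $P$ it is no larger, because $S_c\le\hat S_c$. The $\beta\le\hat\beta$ survivors wait for the whole stage.

Using the duration bounds for bad samples and for cleanup, the expected latency accumulated in the stage is at most
$$\frac{1+O(1/H)}MV_\beta(P)+O\Big(\frac{n'^2A}{H^2M}\Big)+O(n'Hk),$$
where the first term comes from (5). By (4), the first term absorbs the second. Summing over stages with (3) proves the first claim.

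For random lengths, apply the rule of Lemma 2 for $\bar P_j,\bar\beta_j$ to the realized $P_j,\beta_j$. By Observation 2, its cost is a sum over ordered pairs of requests. By independence, distinct pairs contribute at most $(1+1/H)V_{\bar\beta_j}(\bar P_j)$ in expectation. Each request in the stage contributes a diagonal term of at most $2H^2A\le Mk$. By (3), the additive error absorbs these terms. ∎

**Part 2: No policy beats the stage values.**

**Proposition 2.** *For every $M$, every $H\ge2$, every workload, and every policy $\pi$,*
$$\frac1M\,\mathbb E_U\sum_jV_{\bar\beta_j}(\bar P_j)\le\Big(1+\frac{36}{\ln H}\Big)\mathbb E[\mathrm{TEL}(\mathbf o;\pi)]+10H^2\,\mathbb E\sum_io_i .$$

*Proof.* Put $S=\mathbb ES_{\mathbf o}$ and $N(\theta)=\mathbb E\#\{i:ML_i>\theta\}$. Let $B=\int_0^\infty N=M\,\mathbb E[\mathrm{TEL}]$. By (1) and Jensen's inequality, $\|S\|^2\le2B$. Define
$$T(A)=\int_0^AS(x)(A/x)^{1/4}\,dx .$$
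Fix $U$ and a stage $j$, and write $h=h_j$, $k=k_j$, $T=T(A_j)$. We build a rule for $\bar P_j$ that imitates $\pi$ up to stamp $T$.

For request $i$, consider the *counterfactual run* in which $o_i$ is replaced by the largest value in the support of its law. All other lengths and all random bits stay the same. This run is independent of $o_i$, and its actions agree with those of the real run through step $L_i$.

List the attempts of $i$ in this run that reach $h$ tokens and whose length, truncated at $k$, exceeds all earlier truncated lengths. The cap of such an attempt is the area of its truncated length. Its stamp is $M$ times the step in which it generates token $h$. Keep the attempts with stamp at most $T$. If none has cap $a(k)$, append a *final* attempt with that cap and stamp $T+1$.

Averaging these plans within each label gives a rule. Each plan is independent of its request's length, so $\mathsf q$ and $\mathsf w$ are the expected completions and work of the real requests with $o_i\ge h$, truncated at $k$, under their own plans. We claim that
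$$\mathsf w([0,\theta])\le\theta+\Delta\quad\text{for }0\le\theta\le T,\qquad\text{where }\Delta=MHh.\tag{6}$$
Each attempt counted on the left is a real attempt that reached $h$ tokens by step $\lfloor\theta/M\rfloor$. Those that have ended by then used area at most $\theta$ in total. The others each hold at least $s+h$ memory, so there are at most $M/(s+h)$ of them. Each is counted with work at most $a(k)\le Hh(s+h)$, by (3). This proves (6).

The final attempts have total work at most $\int_0^{A_j}S\le T$. The total work is thus at most $2T+\Delta$.

A request with $h\le o_i\le k$ either finishes in a kept attempt with stamp at most $ML_i$, or has $ML_i>T$. It therefore contributes at most $ML_i+\Delta+T\,\mathbf 1\{ML_i>T\}$ to $Q_\nu$. The requests with $o_i>k$ have mass $S(A_j)$. They pay at most $2T+\Delta$ in $Q_\nu$, and again in $\bar\beta_jW_\nu$. Summing over stages and using (3),
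$$\sum_jV_{\bar\beta_j}(\bar P_j)\le B+\sum_jT(A_j)\big[N(T(A_j))+4S(A_j)\big]+10MH^2\,\mathbb E\sum_io_i .$$

The expectation of the middle sum over $U$ is at most
$$\frac1{\ln H}\int_0^\infty\big[N(T(A))+4S(A)\big]\frac{T(A)}A\,dA .$$
Since $T'(A)\ge T(A)/(4A)$, the term containing $N$ integrates to at most $4B$. For the other term, Cauchy–Schwarz gives the Hardy-type bound
$$\int_0^\infty S(A)\frac{T(A)}A\,dA=\int_0^1v^{-1/4}\int_0^\infty S(A)S(vA)\,dA\,dv\le\|S\|^2\int_0^1v^{-3/4}dv\le8B .$$
The total is at most $36B/\ln H$. ∎

Propositions 1 and 2 prove Theorem 2 for workloads. For fixed $\mathbf o$, the empirical workload has $\bar P_j=P_j$ and $\bar\beta_j=\beta_j$, which gives the last assertion. ∎

### 4.2 The Rate Is Optimal

**Theorem 3.** *There is $c>0$ such that, for every large $\Lambda$, there are $K$ and $u$ with the following property. For suitable $s,M$ with $M/(s+u)$ arbitrarily large, there are two workloads with the same labels, both of congestion at least $\Lambda$, such that every policy has*
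$$\mathbb E[\mathrm{TEL}]\ge(1+c/\ln\Lambda)\,\mathrm{BEST}$$
*on at least one of them.*

The proof is in Appendix B. Theorems 2 and 3 show that, at large memory, the worst-case price of not knowing the workload is $1+\Theta(1/\log\Lambda)$.

## 5. Extensions: The Optimal Competitive Ratio for Interval Predictions

### 5.1 Arbitrary Intervals

Let $\mathcal A^*$ be $\mathcal A_H$ with $H=\lceil\ln M\rceil$.

**Theorem 4.** *For every $s$ and every finite system of prediction intervals,*
$$\inf_\pi\mathrm{CR}(\pi)=\mathrm{CR}(\mathcal A^*)=\rho:=\max_P\frac{2V(P)}{\|S\|^2},$$
*where $P$ ranges over unit-mass populations of integer lengths consistent with the intervals.*

*For a single interval $[\ell,u]$, let $P_y$ have tail $\sqrt{y_k}$ on $[a(k-1),a(k))$. Then $V(P_y)$ is concave in $y$, and*
$$\rho=\max\Big\{V(P_y):\ y_1=\dots=y_\ell\ge y_{\ell+1}\ge\dots\ge y_u\ge0,\ \ \sum_{k=1}^u(s+k)y_k=2\Big\}.$$

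*Proof.* In this proof, constants may depend on $s$ and $u$. By the pairwise formula in the proof of Lemma 1, $V$ is continuous and homogeneous of degree two. So the maximum exists.

Let $H\ge a(u)$. With probability $1-O(1/\ln H)$, we have $A_0\ge a(u)$. Then there is one nonempty stage, and its value is $V$ of the whole population. Otherwise there are at most two, and a single-attempt rule bounds each value by $O(n^2)$. Thus the expected sum of stage values is $V+O(n^2/\ln H)$, for both realized and mean populations.

Since $\|S_{\mathbf o}\|^2\ge n^2$, Proposition 1 and (1) give $\mathrm{CR}(\mathcal A^*)\le\rho$.

Conversely, take label frequencies and length laws from a maximizing $P$. In Proposition 2, let $n\to\infty$ and then $H\to\infty$. For every $M$ and every policy, this gives $\liminf_n M\,\mathbb E[\mathrm{TEL}]/n^2\ge V(P)$. Also, $\mathbb E\|S_{\mathbf o}\|^2=n^2\|S\|^2+o(n^2)$. The worst-case ratio is at least $\mathbb E[\mathrm{TEL}]/\mathbb E[\mathrm{OPT}]$, so (1) gives $\mathrm{CR}(\pi)\ge\rho$.

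For a single interval, $\|S\|^2=\sum_k(s+k)y_k$. By Observation 1, each $Q_\nu(P_y)$ is a nonnegative combination of the concave functions $\sqrt{y_jy_k}$. An infimum of concave functions is concave. ∎

For the rest of this section, there is a single interval, and $\mu=a(u)/a(\ell)$. Note that $\alpha^{-1}\le\mu\le\alpha^{-2}$.

### 5.2 Narrow Intervals

We first identify the distributions for which cancellation is useless.

**Proposition 3.** *Let $X=a(o)$ be the area of a random request. Never cancelling is optimal in the serial relaxation if and only if $\mathbb E[X-a(k)\mid o>k]\le\mathbb EX$ whenever $\mathbb P(o>k)>0$.*

*Proof.* Let $\bar x=\mathbb EX$. The single-edge path has $N_0=\mathbf 1_{[0,\bar x)}$. By (2), the condition says that every edge leaving $0$ has ratio at least $\bar x$. If it holds, every path with increasing ratios has $N\ge N_0$, and Lemma 1 gives optimality. If it fails, some two-edge path has
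$$\langle N_0,N\rangle=\sum_eq_e\min\{r_e,\bar x\}<\bar x=\|N_0\|^2.$$
Mixing in a small amount of this path lowers the cost. ∎

**Theorem 5.** *We have $\rho\le(1+\sqrt\mu)/2$, with equality if and only if $\mu\le(3+\sqrt5)/2$.*

*Proof.* The case $\mu=1$ is immediate. Otherwise, scale areas to $[1,\mu]$ and write $\mathbb EX=1+p(\mu-1)$. Never cancelling costs $\mathbb EX/2$. Applying Cauchy–Schwarz to $S$ on $[1,\mu]$,
$$\frac{2V}{\|S\|^2}\le\frac{\mathbb EX}{\|S\|^2}\le\frac{1+p(\mu-1)}{1+p^2(\mu-1)}\le\frac{1+\sqrt\mu}2 .$$
The last two inequalities are both tight exactly for the law on $\{1,\mu\}$ with $p=1/(1+\sqrt\mu)$. This law has mean $\sqrt\mu$. By Proposition 3, the first inequality is tight for it exactly when $\mu-1\le\sqrt\mu$. ∎

In particular, the formula holds for every prompt size when $\alpha\ge(\sqrt5-1)/2$.

### 5.3 Wide Intervals

Define
$$\psi(d)=\sqrt{2e^d-3+e^{-d}},\qquad\rho_\infty=\min_{d>0}\frac{\psi(d)^2}{d^2}=2.728\ldots$$

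**Theorem 6.** *There are constants $c,C>0$ such that, for all $s,\ell,u$,*
$$\frac c{(1+\ln\mu)^2}\le\rho_\infty-\rho\le\frac C{(1+\ln\mu)^2}.$$

The proof is in Appendix C. A rule may ignore labels, so $\rho<\rho_\infty$ for every system of intervals. For small $\alpha$, knowing the interval improves the worst case by only $\Theta(1/\log^2\alpha^{-1})$.

## 6. Conclusion

With large memory and a large backlog, one algorithm matches the best policy for every workload and predictor, and it converges at the best possible rate. It also attains the optimal competitive ratio for all prediction intervals without being told their endpoints. We have not optimized the memory threshold in Theorem 2. Exact optimal ratios at bounded congestion or small memory remain open.

# Proofs of Statements

## A. Supplementary Materials for Section 3

**Proof of Theorem 1.** Let $u\ge2$. Each request is independently *long*, of length $u$, with probability $1/u$. Otherwise it has length 1. Serving the short requests first, and then the long ones in full batches, costs $O(n^2/M)$ in expectation for large $n$.

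Fix an overflow-driven policy. For step $t$, define:

- $Y_t$, the memory that the already active requests would need if none were cancelled;
- $F_t=(M-Y_t)^+$;
- $Z_t$, the number of long requests that finish;
- $n_t$, the number of unfinished active requests at the end of the step.

After a round of cancellations, less than $u$ memory is free. So at most $F_t+u$ requests start in step $t$, and $F_{t+1}\le F_t+u+uZ_t$. Every continuing request grows by one token. Hence, if $F_t,F_{t+1}>0$, then
$$n_t\le F_t-F_{t+1}+uZ_t.\tag{7}$$

Let $\tau=\lfloor\sqrt u\rfloor$, $T\ge u$, and $M\ge u^2$. Each long completion uses area at least $u^2/2$, so $\sum_{t\le T+\tau}Z_t\le2M(T+\tau)/u^2$. The total decrease of $F$ is at most $M$ plus its total increase. Therefore
$$\Gamma:=\sum_{t\le T+\tau}\big[(F_t-F_{t+1})^++uZ_t\big]=O(MT/u).$$

Call a step $t\le T$ *clear* if $F_t,\dots,F_{t+\tau}$ are all positive. If $t$ is not clear, $F$ falls from $F_t$ to zero within $\tau$ steps. Such steps therefore start at most $\tau\Gamma+uT$ requests in total.

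A long request started in a clear step $t$ is counted in $n_t,\dots,n_{t+\tau-1}$. By (7), at most $\Gamma/\tau$ long requests are first started in clear steps.

Suppose a step starts $x\ge M/u$ fresh requests. Conditionally on the past, at least $x/(2u)$ of them are long, except with probability at most $e^{-M/(8u^2)}$. For large $M$, the expected number of distinct requests started by step $T$ is thus at most
$$\Big(\tau+\frac{2u}\tau\Big)\mathbb E\Gamma+T\Big(u+\frac Mu+Me^{-M/(8u^2)}\Big)\le\frac{CMT}{\sqrt u}.$$
Take $T=\lfloor n\sqrt u/(2CM)\rfloor$. In expectation, at least half the requests have not started by then. Hence $\mathbb E[\mathrm{TEL}]\ge nT/2=\Omega(\sqrt u\,n^2/M)$. ∎

## B. Supplementary Materials for Section 4

**Proof of Theorem 3.** Let $J=\lceil\log_{3/2}\Lambda\rceil$ and $\varepsilon=3^{-J}$. Terms $o(1)$ vanish as $J\to\infty$. We will take prompts so long that the cache consists of identical slots. We describe lengths by rescaled *sizes*, and apply (2) with sizes in place of areas.

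*Step 1: The largest size determines the best first cap.* Let $G_E$ be the measure of total mass $5/2$ on $\{1,4,\dots,4^E\}$ whose mass above $4^j$ is $2^{-j}$ for $0\le j<E$. Use its atoms as caps, and let $\gamma_0=\sqrt{7.5}/2$. Equation (2) gives the following values.

| Edge | $q_ew_e$ | $\sqrt{q_ew_e}-\gamma_0d$ |
|---|---|---|
| $0\to4^d$, $d<E$ | $(\frac52-2^{-d})(3\cdot2^d-\frac12)$ | $1.936\ldots$ if $d=0$; $1.947\ldots$ if $d=1$; otherwise $>2.3$ |
| $4^i\to4^{i+d}$, $i+d<E$ | $(1-2^{-d})(3\cdot2^d-2)$ | $0$ if $d=2$; otherwise $>0.044$ |
| $4^{E-d}\to4^E$ | $3\cdot2^d-2$ | $0.423\ldots$ if $d=2$; otherwise $>0.58$ |

The values of $d$ along a path sum to $E$. The single-edge path has $\sqrt{q_ew_e}\ge2^{E/2}$. So for large $E$, the sum $\sum_e\sqrt{q_ew_e}$ is minimized by the *target path*, which visits exactly the atoms $4^j$ with $j\equiv E\pmod2$. Its sum is $O(E)$, and every other path is worse by at least $0.03$.

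*Step 2: The workloads.* For $\lambda$ spread uniformly over $[1,2]$, introduce two *special* labels whose sizes are multiplied by $\lambda$. In the first workload they have measures $G_J$ and $G_{J+1}$. In the second workload these are swapped.

Place mass $q_e$ at the ratio of each target edge of each special label. A target edge ending at $\lambda4^j$ has mass $\Theta(2^{-j})$ and ratio $\lambda\cdot\Theta(4^j)$. After averaging over $\lambda$, the resulting measure has density $O(r^{-3/2})$ on $[1,R]$, where $R=4^{J+2}$.

Add *background* requests whose labels reveal their sizes. Each has one target edge, with ratio equal to its size. For a large enough absolute constant $\kappa$, we can choose them so that the combined measure has tail
$$F(r)=\kappa\min\{1,r^{-1/2}\}\,\mathbf 1\{r<R\}.$$
Now round $\lambda$, the background sizes, and the label weights to fine rational grids. There are then finitely many labels. The combined tail $N$ is the same in both workloads, and we can ensure $\|N-F\|\le1/J$. Thus $\|N\|^2=\Theta(J)$ and $\int N=O(2^J)$.

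Let size $x$ correspond to $\tau x$ tokens, where the integer $\tau$ makes all lengths integral. Put $u=\tau R$, $s=mu$, and $M=m(s+u)$, for an arbitrarily large and suitably divisible $m$. Any $m$ requests fit in memory, and no $m+1$ do. Let unit mass be $m/\varepsilon$ requests, and let unit time be $\tau/\varepsilon$ steps. Then size $x$ takes time $\varepsilon x$, and the active mass is at most $\varepsilon$. We measure latency in these units.

*Step 3: An informed policy.* List all target edges by increasing ratio, and assign their attempts to slots greedily in this order. Empty the slots whenever the ratio crosses a power of two. Consecutive ratios on a target path differ by a factor greater than two, so attempts of the same request never overlap.

A target edge of ratio $r$ has cap $O(r)$. Its attempts therefore end by time $O(\varepsilon r)$ plus the work of other requests listed before them. By independence,
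$$\mathrm{BEST}\le\tfrac12\|N\|^2+O\Big(\varepsilon\int N\Big)=\tfrac12\|N\|^2+o(1).\tag{8}$$

*Step 4: An arbitrary policy.* For $r\in[1,R]$, let $\phi(r)=\int_0^rF=\kappa(2\sqrt r-1)$. Define the nonincreasing price
$$\Pi(t)=\max_{1\le r\le R}\frac{(\phi(r)-t)^+}r .$$
It equals $\kappa^2/(t+\kappa)$ up to time $\kappa(\sqrt R-1)$, and $(\phi(R)-t)^+/R$ afterwards. Hence $\int_0^\infty\Pi=\frac12\|F\|^2$. Charge each active request at rate $\Pi(t)/\varepsilon$. The total charge is at most $\frac12\|F\|^2$.

Call the sum of a request's latency and charge its *bill*. A background request of size $x$ whose successful attempt starts at time $t$ has bill at least $t+\varepsilon x+x\Pi(t+\varepsilon x)\ge\phi(x)$.

For a special request, condition on its counterfactual run, as in Proposition 2. The attempts that reach a new atom define a path, with caps rounded down to atoms. All ratios on this path lie in $[1,R]$. If edge $e$ starts at time $t_e$ and has cap $y_e$, then
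$$\tfrac52\,\mathbb E[\text{bill}]\ge\sum_e\big[q_et_e+w_e\Pi(t_e+\varepsilon y_e)\big]\ge\sum_e\big[q_e\phi(r_e)-\varepsilon y_eq_e\big].$$
An edge ending at $\lambda4^j$ has $w_e\ge2^j$ and $q_e\le5/2$. So $\varepsilon y_eq_e/\sqrt{q_ew_e}=O(\varepsilon2^{3J/2})=o(1/J)$, and
$$\tfrac52\,\mathbb E[\text{bill}]\ge2\kappa\,(1-o(1/J))\sum_e\sqrt{q_ew_e}-\tfrac52\kappa.\tag{9}$$
By Step 1, this is at least the target value $\sum_{\text{target}}q_e\phi(r_e)$ minus $o(1)$. For a non-target path, it exceeds the target value by a positive constant.

Call the request *on track* if its path is the target path and the first attempt on that path ends by time $J^2+1$. Suppose the path is the target path but this attempt ends later. If it starts after $J^2$, the latency is at least $J^2$. Otherwise, with probability $1/5$ the size is at least $16\lambda$, and the request is charged at least $\Pi(J^2+1)/\varepsilon$. In both cases the expected bill far exceeds the target value, which is $O(J)$.

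The target values of all requests total $\langle F,N\rangle$, and $\langle F,N\rangle-\frac12\|F\|^2=\frac12\|N\|^2-o(1)$. Subtracting the charges from the bills gives, for a constant $c'>0$,
$$\mathbb E[\mathrm{TEL}]\ge\tfrac12\|N\|^2-o(1)+c'\,\mathbb E[\text{special mass not on track}].\tag{10}$$

*Step 5: Indistinguishability.* Couple the two workloads so that all background sizes, and all special sizes below $\lambda4^J$, agree. Use the same random bits in both. The two runs, including their counterfactual versions, agree before time $\varepsilon4^J$, which exceeds $J^2+1$.

The two target paths of a special request have different first caps. So the request is on track in at most one of the workloads. The special mass is 5, so in one workload the last term of (10) is at least $5c'/2$.

By (8) and (10), $\mathrm{BEST}=\Theta(J)$ in both workloads, and the policy exceeds it by a positive constant in one of them. The total decoding time is $O(\varepsilon2^J)$. Both congestions are therefore at least $(3/2)^J\ge\Lambda$ for large $J$. ∎

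## C. Supplementary Materials for Section 5

**Proof of Theorem 6.** The function
$$\frac{\psi(d)^2}{d^2}=\frac1d+\sum_{j\ge2}\frac{2+(-1)^j}{j!}d^{j-2}$$
has positive second derivative and a unique minimizer $d_0\approx1.31$. Put $\gamma=\sqrt{\rho_\infty}$. On each compact subinterval of $(0,\infty)$, we have $\psi(d)-\gamma d\ge c(d-d_0)^2$ for some $c>0$.

*Part 1: Upper bound on $\rho$.* Scale areas to $[1,\mu]$, and let $g(v)=e^vS(e^{2v})$ for $v\in\mathbb R$. Then $\|S\|^2=2\|g\|^2$.

Consider the random plan with cap $e^{2v}$ and stamp $v$ for each $v\in d_0(U+\mathbb Z)$, where $U$ is uniform on $[0,1)$. Round caps down to available areas, and remove zeros and repeats. This gives a valid plan with the same finishing stamps and no more work.

Before rounding, the unfinished mass and the work density at stamp $v$ are
$$\frac{e^{-v}}{d_0}\int_0^{d_0}e^tg(v-t)\,dt\qquad\text{and}\qquad\frac{e^v}{d_0}\Big[e^{-d_0}g(v-d_0)+2\int_0^{d_0}e^{-t}g(v-t)\,dt\Big].$$
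Hence $V\le d_0^{-2}\langle\kappa_1*g,\kappa_2*g\rangle$ for positive measures $\kappa_1,\kappa_2$ of masses $e^{d_0}-1$ and $2-e^{-d_0}$. The product of these masses is $\psi(d_0)^2$.

The function $g$ is proportional to $e^v$ for $v<0$, and vanishes for $v\ge\frac12\ln\mu$. So its Fourier transform satisfies $|\hat g|^2\le(\int g)^2\le C(1+\ln\mu)\|g\|^2$. By Plancherel's theorem, at least half of $\int|\hat g|^2$ lies at frequencies $|\omega|\ge c/(1+\ln\mu)$.

Since $\kappa_1$ is a fixed compactly supported measure with a density, $|\hat\kappa_1(\omega)|\le(1-c\min\{1,\omega^2\})\hat\kappa_1(0)$. Also $|\hat\kappa_2(\omega)|\le\hat\kappa_2(0)$. Therefore
$$\frac{2V}{\|S\|^2}=\frac V{\|g\|^2}\le\rho_\infty-\frac c{(1+\ln\mu)^2}.$$

*Part 2: Lower bound on $\rho$.* We may assume that $\mu$ is large. Use only areas in $[\sqrt\mu\,a(\ell),a(u)]$, and scale them to $[1,e^{2R}]$ with $R=\frac14\ln\mu$.

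Lengths in this range are at least $\mu^{1/4}$, so consecutive areas have ratio $1+O(\mu^{-1/4})$. Rounding a continuous population up to these areas does not decrease $V$. It multiplies $\|S\|^2$ by at most $1+O(\mu^{-1/4})$. It is thus enough to use a continuous population.

Let $g(v)=R^{-1/2}+\sin^2(\pi v/R)$ on $\mathbb R$. Then $g'=O(1/R)$, $g''=O(1/R^2)$, and $|g'|\le g/10$ for large $R$. Define
$$S(x)=g(0)\ \ (x<1),\qquad S(e^{2v})=e^{-v}g(v)\ \ (0\le v<R),\qquad S(x)=0\ \ (x\ge e^{2R}).$$
Let $\phi(r)=rg(0)$ for $r\le1$, and $\phi(r)=\sqrt r\,g(\frac12\ln r)$ for $r\ge1$. Both $S$ and $\phi(r)/r$ are nonincreasing.

Take the minimizer $f$ of Lemma 1. Its paths have increasing ratios, so they have no cap in $(0,1]$ and all their ratios lie in $[1,e^{2R}]$. An edge from $0$ has the same mass and work as an edge from $1$. For an edge from $e^{2v}$ to $e^{2(v+d)}$, put
$$\tilde q=g(v)-e^{-d}g(v+d),\qquad\tilde w=g(v)+2\int_0^de^tg(v+t)\,dt .$$
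Then
$$q_e\phi(r_e)\ge\Phi(v,d):=\sqrt{\tilde q\tilde w}\ g\Big(v+\tfrac12\ln\frac{\tilde w}{\tilde q}\Big).$$
This is an equality except on the last edge. There, the atom at $e^{2R}$ increases $q_e$, which cannot decrease $q_e\phi(w_e/q_e)$.

We claim that there is a constant $\xi$ such that, for all $v$ and all $d>0$,
$$\Phi(v,d)\ge\gamma\int_v^{v+d}g^2+\xi\big[g(v+d)^2-g(v)^2\big]-\frac{Cd}{R^2}.\tag{11}$$

First let $d$ range over a fixed compact subinterval of $(0,\infty)$. Put $p=g'(v)/g(v)$ and $\delta=(Rg(v))^{-2}\le1/R$. Then $p^2=O(\delta)$, and $g(v+t)=g(v)(1+pt+O(\delta))$ for bounded $t$. Hence
$$\Phi(v,d)=g(v)^2\big[\psi(d)+p\chi(d)+O(\delta)\big],$$
where $\chi$ is a smooth function independent of $v$ and $R$. The first two terms on the right of (11) equal
$$g(v)^2\big[\gamma d+p(\gamma d^2+2\xi d)+O(\delta)\big].$$
Choose $\xi$ so that the coefficients of $p$ agree at $d_0$. The difference is then at least
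$$g(v)^2\big[c(d-d_0)^2-C|p||d-d_0|-C\delta\big]\ge-O(R^{-2}).$$
This proves (11) on the compact interval.

For all $d>0$, the bound $|g'|\le g/10$ gives
$$\Phi(v,d)\ge g(v)\,\tilde q^{\,0.55}\tilde w^{\,0.45}\ge g(v)^2(1-e^{-0.9d})^{0.55}e^{0.4d}.$$
The right side of (11) is at most $Cg(v)^2de^{0.2d}$, with $C$ depending only on $\gamma$ and $\xi$. So (11) also holds for all sufficiently small and all sufficiently large $d$. This proves the claim.

Let $I=\int_0^Rg^2\ge3R/8$. Sum (11) along each path. The $\xi$ terms cancel because $g(0)=g(R)$. Thus
$$\int_0^{e^{2R}}\phi'N_f=\sum_ef_eq_e\phi(r_e)\ge\gamma I-O(1/R).$$
Direct computation gives
$$\int_0^{e^{2R}}(\phi')^2=g(0)^2+\tfrac12\int_0^R(g+g')^2=\tfrac12I+O(1/R),\qquad\|S\|^2=2I+1/R .$$
By Cauchy–Schwarz,
$$\frac{2V}{\|S\|^2}=\frac{\|N_f\|^2}{\|S\|^2}\ge\frac{(\gamma I-O(1/R))^2}{(\frac12I+O(1/R))(2I+1/R)}\ge\rho_\infty-O(R^{-2}).\qquad∎$$
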